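# Time consistent portfolio management with unhedgeable risk and heterogeneous utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study investment, consumption and life insurance for an investor, or a household, whose discounting is not exponential. Ekeland, Mbodji and Pirvu showed that a value function yields a subgame perfect strategy, called a policy. They constructed one for a common power utility, a Black–Scholes market and deterministic income. We prove that a value function exists on every finite horizon in an incomplete market with any number of diffusion factors, and that the policy is unique among Hölder regular feedbacks. The utilities need not be of power type, and may differ between uses of money and between household members.

We assume smooth bounded coefficients and nondegenerate unhedgeable noise. Preferences must be smooth, with terminal risk aversion bounded above and below, bounded discount rates for marginal utilities, and a bound on spending relative to terminal wealth. Some portfolio uncorrelated with the factors must have a Sharpe ratio bounded away from zero; if the correlation is small, it is enough that the market price of risk is bounded away from zero. Uninsurable labour income is covered when terminal utility is defined on the whole real line.

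## 1 Introduction

Merton [20] solved the continuous time problem of consumption and investment for an agent with a constant discount rate, and Richard [22] included mortality and life insurance. When the discount rate varies with the delay, a plan that is optimal today will be abandoned later. Following Strotz [23], one then looks for an equilibrium of the game played by the successive selves. Ekeland and Lazrak [4] formulated this game in continuous time, and Ekeland and Pirvu [6] applied it to portfolio choice.

Ekeland, Mbodji and Pirvu [5] allowed general discount functions, income and life insurance. Their main result, Theorem 4.1 of [5], is conditional. If a concave value function exists, and certain auxiliary linear equations have smooth solutions, then the associated feedback is a policy. They verify these hypotheses for a single CRRA utility, under a restriction on the parameters. They leave open existence and uniqueness for other utilities, random income, and households whose members have different utilities.

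Several parts of this programme have since been carried out. Mbodji and Pirvu [19] treat power utility in a complete market with stochastic volatility. Mbodji [18] treats one general utility with bounded relative risk aversion in the Black–Scholes market. His method inverts the marginal value function, which linearizes the equation because the market is complete. Hamaguchi [7] studies incomplete markets, but for open-loop equilibria, a different solution concept.

For general control problems, Björk, Khapko and Murgoci [2] give a verification theorem. Yong [24] proves well-posedness when the diffusion is uncontrolled, and Lei and Pun [12] prove local well-posedness when it is controlled. Lü, Ma and Wang [16, 17] recently obtained global results with controlled diffusion. They assume a compact control set and bounded costs, together with uniform ellipticity or a prescribed degeneracy set. In portfolio choice, controls and utilities are unbounded, and the ellipticity depends on the unknown risk aversion of the value function.

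Our aim is to turn the theorem of [5] into an existence and uniqueness theorem, and to do so in an incomplete market. Under Assumptions 2.1 and 2.2, which are the conditions listed in the abstract, Theorem 4.1 gives exactly one regular policy on every finite horizon. It applies to the insurance model of [5], to households with different utilities of private consumption, and to uninsurable income when terminal debts are allowed.

The main difficulty is to keep the value function strictly concave. It is not a supremum over strategies, so the usual convexity argument does not apply. We show that its marginal value satisfies an Euler equation with a bounded, state dependent discount rate. We then bound its risk aversion from above and below using only the supremum of this rate. This is possible because the diffusion in the wealth direction grows at the same rate as the terms that incompleteness adds to the equation.

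Several tools are borrowed. The discount rate weighted by marginal utilities, and its boundedness in the complete market, appear in [18], which follows [19] and [21]. Differentiation in the evaluation date, and the resulting $O(\epsilon^2)$ bound on gains from deviation, are used in [16]. Our two-point estimates adapt the methods of Kruzhkov [9] and Ishii and Lions [8], the analytic counterpart of reflection coupling [14].

**Organization of the paper.** Section 2 sets up the model and Section 3 relates policies to value functions. Section 4 contains the main result, Section 5 its applications, and Section 6 the remaining questions. The lemmas of Sections 3 and 4 are proved in the Appendix.

## 2 The Model

### 2.1 The decisions

Fix $T>0$. Let $W$ and $B$ be independent Brownian motions of dimensions $n\ge1$ and $d\ge0$. There are $n$ stocks, driven by $W$ with an invertible volatility matrix. A portfolio is therefore described by its exposure $\pi\in\mathbb R^n$ to $W$. The noise $B$ cannot be traded. The factor $Y\in\mathbb R^d$ follows

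$$dY=b(t,Y)\,dt+\Sigma(t,Y)\,dW+\Gamma(t,Y)\,dB .$$

The investor buys $N$ goods at rates $c\in(0,\infty)^N$ and at continuous positive prices $\nu(t)$. The goods may be the consumptions of household members, or an insured legacy. With spending $\chi=\nu\cdot c$, wealth satisfies

$$dX=[\beta(t,X,Y)-\chi]\,dt+\pi\cdot[\theta(t,Y)\,dt+dW].\tag{2.1}$$

Here $\theta$ is the market price of risk, and $\beta$ collects interest and income. It may be nonlinear in $X$.

We treat two wealth domains together:

- $\mathcal O=(0,\infty)$, with $x=e^w$ and $\Lambda(x)=x$;
- $\mathcal O=\mathbb R$, with $x=\sinh w$ and $\Lambda(x)=\sqrt{1+x^2}$.

In both cases $\partial_w=\Lambda\partial_x$, and $\kappa\triangleq\Lambda'(x)$ equals $1$ or $\tanh w$. We identify $(x,y)$ with $\xi=(w,y)\in\mathbb R^{1+d}$. The symbols $\nabla$ and $D^2$ refer to $\xi$. A hat denotes division by $\Lambda$, as in $\hat\pi=\pi/\Lambda$.

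A function is *tame* if it and its derivatives up to order three in the non-time variables are bounded and jointly continuous.

**Assumption 2.1.** The functions $\theta,b,\Sigma,\Gamma$ and $\hat\beta(t,w,y)$ are tame. For some $K\ge1$ we have $\Gamma\Gamma^\top\ge K^{-2}\mathrm{Id}$ and

$$|\theta(t,y)+\Sigma(t,y)^\top p|\ge 1/K\qquad\text{for all }t,y\text{ and all }p\in\mathbb R^d.\tag{2.2}$$

Condition (2.2) says that some portfolio in $\ker\Sigma$, which is uncorrelated with the factors, has Sharpe ratio at least $1/K$. If $d=0$ or $\Sigma=0$, it reduces to $|\theta|\ge1/K$.

### 2.2 Utility functions

The self of date $\tau$ derives utility $U(\tau,s,c)$ from consumption at date $s$, and $\Phi(\tau,x)$ from terminal wealth. For convenience $U$ is defined for all $(\tau,s)\in[0,T]^2$, although only $\tau\le s$ enters the criterion.

**Assumption 2.2.** The functions $U,U_\tau,\Phi,\Phi_\tau$ are continuous, and the following hold.

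**(a)** $U(s,s,\cdot)$ is strictly increasing in each good. For $z\in\mathbb R$, the map $c\mapsto U(s,s,c)-e^z\nu(s)\cdot c$ has a unique maximizer $\mathbf c(s,z)$, which is continuous in $(s,z)$. We put $S(s,z)=\nu(s)\cdot\mathbf c(s,z)$.

**(b)** $\Phi_x>0$. With $z_T(w)=\log\Phi_x(T,x)$, the risk aversion $R_T=-z_T'$ is tame and $1/K\le R_T\le K$.

**(c)** The function $\mathcal S(s,w,u)=S(s,z_T(w)+u)/\Lambda$ is tame on every strip $|u|\le M$.

**(d)** There are positive functions $\omega(\tau,s,z)$ and $\varphi(\tau,w)$, with $\omega(s,s,z)=1$, such that

$$\partial_z\big[U(\tau,s,\mathbf c(s,z))\big]=\omega\,e^zS_z,\qquad \Phi_x(\tau,x)=\varphi\,\Phi_x(T,x).$$

The functions $\omega,\omega_\tau,\varphi,\varphi_\tau$ are tame, and

$$|\omega_\tau|\le K\omega,\qquad|\varphi_\tau|\le K\varphi.\tag{2.3}$$

Comparing the maximizers at two values of $z$ shows that $S$ is nonincreasing, so $\mathcal S_u\le0$. The number $\omega$ is the value that self $\tau$ gives to an extra unit spent by self $s$, relative to the value that self $s$ gives to it. Thus (2.3) bounds the discount rates.

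We allow $N=0$, with $U=S=0$ and $\omega=1$. We enlarge $K$ so that it bounds the norms of all the tame functions above other than $\mathcal S$. By *the data* we mean $K,T,n,d$ and the bounds in (c). Section 5 gives simple sufficient conditions for Assumption 2.2.

### 2.3 The intertemporal utility

A progressively measurable strategy $(\pi,c)$ starting from $(t,x,y)$ is *admissible* if $X$ stays in $\mathcal O$ and, for every $j\ge1$,

$$\sup_{s}\mathbb E\big[e^{j|w_s|}+|\hat\pi_s|^j+\hat\chi_s^j\big]<\infty,\qquad
\sup_{\tau,s}\mathbb E\big[|U(\tau,s,c_s)|+|U_\tau(\tau,s,c_s)|\big]<\infty .$$

These conditions replace the integrability conditions of [5]. The first holds whenever $\hat\pi$ and $\hat\chi$ are bounded. The criterion is

$$J(t,x,y;\pi,c)=\mathbb E\Big[\int_t^TU(t,s,c_s)\,ds+\Phi(t,X_T)\Big].$$

### 2.4 Time-consistent strategies

For $\alpha\in(0,1)$, let $\mathcal C^{j+\alpha}$ be the space of continuous functions $f(t,\xi)$, on the time interval under consideration, with

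$$\|f\|_{j+\alpha}=\sup_t\|f(t,\cdot)\|_{C^{j+\alpha}(\mathbb R^{1+d})}<\infty .$$

For a family indexed by $\tau\in[0,T]$, we also require joint continuity in $(\tau,t,\xi)$ and take the supremum over $\tau$.

A continuous feedback $(\pi,c)(t,\xi)$, with utility flow $f^\tau=U(\tau,t,c(t,\xi))$, is *regular* if, for some $\alpha$,

$$\hat\pi,\hat\chi\in\mathcal C^{1+\alpha},\qquad\inf|\hat\pi|>0,\qquad
\frac{\nabla f^\tau}{\Lambda e^{z_T}},\ \frac{\nabla\partial_\tau f^\tau}{\Lambda e^{z_T}}\in\mathcal C^\alpha .$$

Under a regular feedback, $\xi_s$ solves an equation with bounded Lipschitz coefficients, and $f^\tau$ and $\partial_\tau f^\tau$ grow at most exponentially. The resulting strategy is therefore admissible.

**Definition 2.3.** A regular feedback $(\pi,c)$ is a *regular policy* if, for every $(t,x,y)$ with $t<T$ and every admissible $(\pi',c')$,

$$\liminf_{\epsilon\downarrow0}\frac{J(t,x,y;\pi,c)-J(t,x,y;\pi_\epsilon,c_\epsilon)}{\epsilon}\ge0 .$$

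Here $(\pi_\epsilon,c_\epsilon)$ follows $(\pi',c')$ on $[t,t+\epsilon]$ and then applies the feedback to the resulting state.

## 3 The Value Function

**Definition 3.1.** A function $v\in C^{1,2}$ with $v_x>0>v_{xx}$ is a *value function* if the feedback

$$\pi=-\frac{\theta v_x+\Sigma^\top v_{xy}}{v_{xx}},\qquad c=\mathbf c(t,\log v_x)\tag{3.1}$$

generates admissible strategies and $v=J(\cdot\,;\pi,c)$. It is *regular* if this feedback is regular.

Let $\mathcal A$ be the generator of $Y$. The generator of the controlled state is

$$\begin{aligned}\mathcal L^{\pi,c}F&=\mathcal AF+(\beta-\chi+\pi\cdot\theta)F_x+\tfrac12|\pi|^2F_{xx}+\Sigma\pi\cdot F_{xy}\\
&=\tfrac12\operatorname{tr}(aD^2F)+b\cdot F_y+\big(\hat\beta-\hat\chi+\hat\pi\cdot\theta-\tfrac12\kappa|\hat\pi|^2\big)F_w ,\end{aligned}$$

where

$$a=\varsigma\varsigma^\top,\qquad\varsigma=\begin{pmatrix}\hat\pi^\top&0\\ \Sigma&\Gamma\end{pmatrix}.$$

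Since $|\Sigma^\top\mathbf e_y|\le K|\mathbf e_y|\le K^2|\Gamma^\top\mathbf e_y|$, there is $\delta_0>0$, depending only on $K$, such that

$$\langle a\mathbf e,\mathbf e\rangle=|\mathbf e_w\hat\pi+\Sigma^\top\mathbf e_y|^2+|\Gamma^\top\mathbf e_y|^2\ge\delta_0\big(|\hat\pi|^2\mathbf e_w^2+|\mathbf e_y|^2\big).\tag{3.2}$$

For a feedback we write $\mathcal L=\mathcal L^{\pi,c}$. Then $\partial_x\mathcal LF=\mathcal MF_x$, where

$$\mathcal Mg=\mathcal Lg+(\beta_x-\chi_x)g+\pi_x\cdot(\theta g+\pi g_x+\Sigma^\top g_y).\tag{3.3}$$

The value of the feedback to self $\tau$ is

$$F^\tau(t,\xi)=\mathbb E_{t,\xi}\Big[\int_t^Tf^\tau(s,\xi_s)\,ds+\Phi(\tau,X_T)\Big].$$

Assumptions 2.1 and 2.2 are in force in all the lemmas of Sections 3 and 4.

**Lemma 3.2.** Consider a regular feedback on $[t_1,T]$, and let $\varpi=\exp(j\sqrt{1+|\xi|^2})$ with $j$ large. Then $F^\tau/\varpi$ and $\partial_\tau F^\tau/\varpi$ belong to $\mathcal C^{3+\alpha}$. With $g^\tau=F^\tau_x$,

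$$F^\tau_t+\mathcal LF^\tau+f^\tau=0,\qquad g^\tau_t+\mathcal Mg^\tau+f^\tau_x=0,\qquad g^\tau(T)=\varphi e^{z_T}.\tag{3.4}$$

These equations may be differentiated in $\tau$. Moreover $e^{-z_T}g^\tau$ and $e^{-z_T}\partial_\tau g^\tau$ belong to $\mathcal C^{2+\alpha}$.

Appendix B proves this lemma, which takes the place of Assumption 3.2 in [5]. The next lemma, proved in Appendix C, extends the verification theorem of [5] and adds its converse.

**Lemma 3.3.** Let $(\pi,c)$ be a regular feedback and $v(t,\cdot)=F^t(t,\cdot)$. Then $(\pi,c)$ is a policy if and only if $v$ is a value function and $(\pi,c)$ is given by (3.1). In that case each admissible deviation gains at most $O(\epsilon^2)$.

## 4 Main Result

**Theorem 4.1.** Let $T>0$ and let Assumptions 2.1 and 2.2 hold. There is exactly one regular value function $v$. Its feedback (3.1) is a policy, and it is the only regular policy. There are positive constants $M,\underline R,\overline R,L$, depending only on the data, such that

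$$e^{-M}\le\frac{v_x}{\Phi_x(T,x)}\le e^M,\qquad \underline R\le-\frac{\Lambda v_{xx}}{v_x}\le\overline R,\qquad|v_{xy}|\le Lv_x .$$

Spending is nondecreasing in wealth, and the Euler equation

$$(\partial_t+\mathcal L)v_x=(\rho-\beta_x)v_x$$

holds for a function $\rho(t,x,y)$ with $|\rho|\le K$.

The proof has three steps. We rewrite the problem as a parabolic system, solve the system for a short time, and derive estimates that allow us to continue the solution.

Given $u\in\mathcal C^{2+\alpha}$, put

$$z=z_T+u,\qquad R=-z_w,\qquad\vartheta=\theta+\Sigma^\top u_y,\qquad\hat\pi=\vartheta/R,\qquad c=\mathbf c(t,z).\tag{4.1}$$

The function $z$ is a candidate for $\log v_x$. If $\inf R>0$, this feedback is regular. Indeed, $|\vartheta|\ge1/K$, $\hat\chi=\mathcal S(t,w,u)$ and $\nabla f^\tau=\Lambda e^{z}\omega\,\mathcal S_u\nabla z$, with $\omega_\tau$ replacing $\omega$ in $\nabla\partial_\tau f^\tau$. In particular,

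$$\chi_x=-R\,\mathcal S_u\ge0,\qquad f^\tau_x=\omega e^z\chi_x.\tag{4.2}$$

Define

$$H=R\big(\mathcal S(t,w,u)-\hat\beta\big)+\frac{\kappa|\vartheta|^2}{2R}+\beta_x+H_0,\qquad
H_0=b\cdot u_y-\theta\cdot\vartheta+\tfrac12|\theta|^2+\tfrac12|\Gamma^\top u_y|^2 .$$

Note that $H_0$ depends only on $(t,y,u_y)$, and that $\beta_x=\hat\beta_w+\kappa\hat\beta$ is bounded. Consider the system

$$u_t+\tfrac12\operatorname{tr}(aD^2z)+H=\rho,\qquad\rho(t,\cdot)\triangleq e^{-u}k^t(t,\cdot),\qquad u(T)=0,\tag{4.3}$$

$$k^\tau_t+e^{-z_T}\mathcal M(e^{z_T}k^\tau)+\omega_\tau(\tau,t,z)\,e^u\chi_x=0,\qquad k^\tau(T)=\varphi_\tau.\tag{4.4}$$

A *solution* on $[t_1,T]$ is a pair $(u,k)$ in $\mathcal C^{2+\alpha}$, continuously differentiable in $t$, that satisfies these equations and has $\inf R>0$.

**Lemma 4.2.** (a) For a solution on $[t_1,T]$, the feedback (4.1) satisfies $F^t_x(t,\cdot)=e^z$. Hence $F^t(t,\cdot)$ is a regular value function on that interval. Furthermore,

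$$|\rho|\le K,\qquad|k^\tau|\le Ke^{KT}e^u.\tag{4.5}$$

(b) Every regular value function arises in this way.

**Lemma 4.3.** Prescribe values $u_1,k_1^\tau\in C^{2+\alpha}$ at a time $t_1\in(0,T]$, with $k_1$ jointly continuous and bounded in norm uniformly in $\tau$, and with $R_T-\partial_wu_1\ge R_*>0$. The differential equations (4.3)–(4.4) then have a solution on $[(t_1-\delta)^+,t_1]$. Here $\delta>0$ depends only on the data, $\alpha$, $R_*$ and the norms of $u_1,k_1$. Two solutions that agree at $t_1$ agree on a left neighbourhood of $t_1$.

These lemmas are proved in Appendices D and E. The next one, proved in Appendix F, is the central estimate.

**Lemma 4.4.** There are positive constants depending only on the data such that every solution, on any interval $[t_1,T]$, satisfies

$$|u|\le M,\qquad\underline R\le R\le\overline R,\qquad|u_y|\le L .$$

Appendix G deduces the following from it.

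**Lemma 4.5.** Let $0\le t_*<T$, and let $(u,k)$ be a solution on $[t,T]$ for every $t>t_*$, with a fixed exponent $\alpha$. Then $\|u\|_{2+\alpha}+\|k\|_{2+\alpha}$ stays bounded as $t\downarrow t_*$.

**Proof of Theorem 4.1.** Two solutions coincide on their common interval. Indeed, using the smaller of their two exponents, Lemma 4.3 shows that the largest interval $[t,T]$ on which they agree cannot stop short.

Fix $\alpha$, and let $t_*$ be the infimum of the times $t$ such that a solution exists on $[t,T]$. Lemma 4.3 gives $t_*<T$. By Lemmas 4.4 and 4.5, it can be applied at every $t>t_*$ with the same $\delta$. Joining the solutions shows that $t_*=0$ and that a solution exists on $[0,T]$.

Lemma 4.2 now gives exactly one regular value function, and Lemma 3.3 gives exactly one regular policy. The bounds are those of Lemma 4.4, and monotonicity of spending is (4.2). The Euler equation follows from (4.3), (4.5) and identity (D.1) below. $\square$

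Condition (2.2) fails when a single stock is correlated with a factor. The theorem still holds if the correlation is small.

**Proposition 4.6.** Keep Assumptions 2.1 and 2.2, but replace (2.2) by $|\theta|\ge2/K$. There is $\epsilon_0>0$, depending only on the data, such that Theorem 4.1 holds whenever $\sup|\Sigma|\le\epsilon_0$.

**Proof.** Let $L$ be the constant computed in Appendix F and put $\epsilon_0=1/(K(L+1))$. Then (2.2) holds for $|p|\le L+1$. The proofs use (2.2) only at $p=u_y$, so they apply to solutions with $|u_y|\le L+1$, and they give $|u_y|\le L$. The construction in Appendix E changes $u_y$ by at most $1$. The continuation argument therefore remains in this class and gives existence.

Now take any regular policy. Without using (2.2), Appendices C and D give $v_x>0\ge v_{xx}$ and $c=\mathbf c(t,\log v_x)$. They also give $u=\log v_x-z_T\in\mathcal C^{2+\alpha}$ with $u_t$ bounded. By interpolation, $t\mapsto\sup_\xi|u_y|$ is continuous, and it vanishes at $T$.

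On any interval $[t_1,T]$ where this function is at most $L+1$, the remaining arguments apply, so it is at most $L$. It is therefore at most $L$ on $[0,T]$, and uniqueness follows as before. $\square$

**Remark 4.7.** Some risk premium is necessary. Take $N=d=0$, $\beta=0$, $\mathcal O=(0,\infty)$, $T>1$ and

$$\Phi_x(\tau,x)=x^{-1}\exp\big((T-\tau)\sin\log x\big),\qquad\Phi(\tau,1)=0.$$

Assumption 2.2 holds. If $\theta=0$, then (3.1) gives $\pi=0$, so a value function would equal $\Phi(t,x)$. This is not concave for $t<T-1$, and no value function exists. For every constant $\theta\ne0$, Theorem 4.1 provides one.

## 5 Separable Preferences

Call a smooth utility $V$ with $V'>0$ *balanced* if $-\partial_w\log V'$ lies between two positive constants and has bounded derivatives of all orders in $w$. On $(0,\infty)$ this quantity is the relative risk aversion. Power utilities, the logarithm, and finite positive combinations of them are balanced.

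**Lemma 5.1.** Let

$$U=\sum_{j=1}^Nh_j(\tau,s)U_j(c_j),\qquad\Phi=\sum_in_i(\tau)V_i(x),$$

where the second sum is finite, the $U_j$ are balanced on $(0,\infty)$, and the $V_i$ are balanced on $\mathcal O$. Suppose the weights are positive and continuous, with continuous $\tau$-derivatives. Let $I_j=(U_j')^{-1}$. If

$$I_j(\Phi_x(T,x))\le C\Lambda(x)\qquad\text{for all }x\text{ and }j,\tag{5.1}$$

then Assumption 2.2 holds.

**Proof.** The function $\iota_j(z)=\log I_j(e^z)$ has derivative between two negative constants, and its higher derivatives are bounded. Part (a) holds with

$$\mathbf c_j(s,z)=\exp\iota_j\big(z+\log(\nu_j(s)/h_j(s,s))\big).$$

Put $\mathsf a_j=\nu_j\partial_z\mathbf c_j/S_z$ and $\mathsf b_i=n_i(T)V_i'/\Phi_x(T,\cdot)$. Each family is positive and sums to one. Its members have bounded derivatives, because $\log(-\partial_z\mathbf c_j)$ and $\log V_i'$ do. Parts (b) and (d) follow from

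$$R_T=-\sum_i\mathsf b_i\,\partial_w\log V_i',\qquad\omega=\sum_j\frac{h_j(\tau,s)}{h_j(s,s)}\mathsf a_j,\qquad\varphi=\sum_i\frac{n_i(\tau)}{n_i(T)}\mathsf b_i .$$

By (5.1), $\mathbf c_j(s,z_T+u)/\Lambda$ is bounded for bounded $u$. Its logarithm has bounded derivatives of every positive order in $(w,u)$. This gives (c). $\square$

### 5.1 The life insurance model

In [5] there is one stock, with excess return $\mu>0$ and volatility $\sigma$. The interest rate is $r$ and the income is $i(t)$. A legacy $Z$ costs the premium $(Z-\eta X)/l$. With hazard rate $\lambda$, Lemma 2.3 of [5] gives

$$U=e^{-\int_\tau^s\lambda}\big[h(s-\tau)U_1(c)+\bar h(s-\tau)\lambda(s)U_3(Z)\big],\qquad
\Phi=n_0\,h(T-\tau)e^{-\int_\tau^T\lambda}U_2(x).$$

Here $n_0>0$ and $h(0)=1$. The function $\bar h$ is the heirs' discount function multiplied by their Pareto weight.

**Corollary 5.2.** Let $i,\eta,l,\lambda$ be continuous with $l,\lambda>0$, and let $h,\bar h$ be positive and $C^1$. Let $U_1,U_2,U_3$ be balanced on $(0,\infty)$, with $U_1'+U_3'\le CU_2'$. In terms of total wealth

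$$x=X+\int_t^Ti(s)e^{-\int_t^s(r+\eta/l)}ds>0,$$

there is exactly one regular policy. The amount in the stock, the consumption and the legacy are

$$\zeta=-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad c=I_1(v_x),\qquad Z=I_3\Big(\frac{v_x}{\bar h(0)\lambda(t)l(t)}\Big).$$

**Proof.** Total wealth satisfies (2.1) with $d=0$, $\beta=(r+\eta/l)x$, $\nu=(1,1/l)$, $\theta=\mu/\sigma$ and $\pi=\sigma\zeta$. Extend $h$ and $\bar h$ to positive $C^1$ functions on $[-T,T]$. The inequality between the marginal utilities gives (5.1), since each $\iota_j$ is Lipschitz. Apply Theorem 4.1. $\square$

For a common CRRA utility this covers every exponent $\gamma<1$, without the parameter restriction in Assumption 5.2 of [5]. The legacy rule printed in [5] omits the factor $\lambda l$. It agrees with ours for fair insurance, where $l=1/\lambda$.

### 5.2 Uninsurable income

Let the interest rate $r(t,Y)$ and the income $i(t,Y)$ be tame functions of the factor. Allow debts, and evaluate terminal wealth by a SAHARA utility [3]:

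$$U_2'(x)=\big(x+\sqrt{1+x^2}\big)^{-\gamma_0},\qquad x\in\mathbb R,\quad\gamma_0>0.$$

**Corollary 5.3.** Let $\theta,b,\Sigma,\Gamma$ satisfy Assumption 2.1, and let $\eta,l,\lambda,h,\bar h$ be as in Corollary 5.2. Let $U_1$ and $U_3$ be CRRA utilities with possibly different relative risk aversions, both at least $\gamma_0$. Then the insurance model has exactly one regular policy.

**Proof.** The function $\hat\beta=(r+\eta/l)\tanh w+i/\cosh w$ is tame. Since $U_2'=e^{-\gamma_0w}$, we have $I_j(n_0U_2')\le C\max(1,e^w)\le2C\Lambda$. Apply Lemma 5.1 and Theorem 4.1. $\square$

### 5.3 Households

Let member $j$ consume $c_j$ and have a balanced utility $U_j$ on $(0,\infty)$. The function $h_j$ combines that member's discount function and Pareto weight. Terminal wealth is evaluated by $\Phi=\sum_jn_j(\tau)U_j(x)$.

**Corollary 5.4.** With weights as in Lemma 5.1, the household has exactly one regular policy in every market satisfying Assumption 2.1 with $\mathcal O=(0,\infty)$.

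**Proof.** We have $\Phi_x(T,x)\ge n_j(T)U_j'(x)$, which gives (5.1). $\square$

No relation between the members' risk aversions or discount functions is required.

## 6 Conclusion and future research

Under Assumptions 2.1 and 2.2, the value function of [5] exists on every finite horizon and determines the only regular policy. Neither a power ansatz nor market completeness is needed.

Several cases remain outside the theorem. On the half-line, $\beta$ must be of order $x$, so uninsurable wages combined with a strict borrowing constraint are not covered. We do not treat a single stock strongly correlated with a factor, unbounded factor coefficients, or the infinite horizon. Condition (5.1) restricts how running and terminal utilities may differ. Positivity of $\omega$ can fail for joint utilities $u_i(c_1,c_2)$ if extra spending makes one member worse off. Finally, uniqueness is proved only among regular feedbacks.

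## 7 Appendix

### Appendix A: Parabolic estimates

We use the following known results. Let $\mathcal P=\partial_t+A^{ij}\partial_{ij}+A^i\partial_i+A^0$ be uniformly parabolic, with bounded continuous coefficients on $[t_0,t_1]\times\mathbb R^{1+d}$.

**(P1) Maximum principle** [11, Ch. I]. If $f\in C^{1,2}$ grows at most exponentially, $\mathcal Pf\le0$ and $f(t_1)\ge0$, then $f\ge0$.

**(P2) Schauder theory** [10, 15]. Suppose the coefficients and $h$ belong to $\mathcal C^\alpha$, and $f_1\in C^{2+\alpha}$. Then the problem $\mathcal Pf=h$, $f(t_1)=f_1$, has a unique solution in $\mathcal C^{2+\alpha}$, and

$$\|f\|_{2+\alpha}+\|f_t\|_\alpha\le C(\|h\|_\alpha+\|f_1\|_{2+\alpha}).$$

The constant depends on $T,\alpha,d$, the ellipticity and the norms of the coefficients. It does not depend on $t_1-t_0\le T$.

Difference quotients give the same statement with one more space derivative throughout. If $h$ and $f_1$ are jointly continuous in a parameter, with bounded norms, then so is $f$, by compactness and uniqueness.

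**(P3) Hölder gradient estimate** [11, Ch. VI, Theorem 1.1], [13, Ch. XII]. Let $f\in C^{1,2}$ solve

$$f_t+A^{ij}(t,\xi,\nabla f)\partial_{ij}f=h$$

on $[t_0,t_0+\delta]\times B_1$, where $B_1$ is a unit ball. Suppose $A(t,\xi,p)$ is continuous, uniformly positive, and bounded together with its first derivatives in $(\xi,p)$. Suppose also that $f,\nabla f,h$ are bounded. Then $\nabla f(t_0,\cdot)$ is Hölder continuous on $B_{1/2}$, with exponent and norm depending only on these bounds, $d$ and $\delta$.

**(P4) De Giorgi–Nash–Moser estimate** [1]. On the same cylinder, let $f$ be a bounded weak solution of

$$f_t+\partial_i(A^{ij}\partial_jf+A^if)+\tilde A^i\partial_if+A^0f=h .$$

Suppose $h$ and the coefficients are bounded and measurable, and the symmetric part of $(A^{ij})$ is uniformly positive. Then $f(t_0,\cdot)$ is Hölder continuous on $B_{1/2}$, with exponent and norm depending only on these bounds, $d$ and $\delta$.

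### Appendix B: Proof of Lemma 3.2

By (3.2), $\mathcal L$ is uniformly elliptic. Its coefficients belong to $\mathcal C^{1+\alpha}$, and this remains true after conjugation by $\varpi$. For large $j$ we have $f^\tau/\varpi\in\mathcal C^{1+\alpha}$. Since $\Phi_w=\Lambda e^{z_T}\varphi$, we also have $\Phi/\varpi\in C^{3+\alpha}$.

Thus (P2) solves the first equation in (3.4), with terminal value $\Phi$, in the stated class. Itô's formula identifies the solution with $F^\tau$. The same argument applies to the data $\partial_\tau f^\tau$ and $\Phi_\tau$. Integration in $\tau$ identifies that solution with $\partial_\tau F^\tau$.

Differentiation in $x$ gives the equation for $g^\tau$. Since $\pi_x=\hat\pi_w+\kappa\hat\pi$ and $\chi_x=\hat\chi_w+\kappa\hat\chi$, the operator $e^{-z_T}\mathcal M(e^{z_T}\,\cdot)$ has coefficients in $\mathcal C^\alpha$. The source $e^{-z_T}f^\tau_x$ belongs to $\mathcal C^\alpha$, and $\varphi$ is tame. By (P2), and the uniqueness given by (P1), $e^{-z_T}g^\tau\in\mathcal C^{2+\alpha}$. The $\tau$-derivative is treated in the same way. $\square$

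### Appendix C: Proof of Lemma 3.3

By Lemma 3.2, $v\in C^{1,2}$. Put

$$\mathcal G^\tau(s,\xi;\pi',c')=U(\tau,s,c')+F^\tau_s(s,\xi)+\mathcal L^{\pi',c'}F^\tau(s,\xi).$$

By (3.4), it vanishes when $(\pi',c')$ is the feedback. Itô's formula gives

$$J(t,\xi;\pi_\epsilon,c_\epsilon)-v(t,\xi)=\mathbb E\int_t^{t+\epsilon}\mathcal G^t(s,\xi_s;\pi'_s,c'_s)\,ds.\tag{C.1}$$

The stochastic integrals are martingales by admissibility and Lemma 3.2. Up to terms independent of $(\pi',c')$, the function $\mathcal G^s(s,\xi;\pi',c')$ equals

$$U(s,s,c')-v_x\,\nu\cdot c'+\pi'\cdot(\theta v_x+\Sigma^\top v_{xy})+\tfrac12|\pi'|^2v_{xx}.\tag{C.2}$$

Suppose $v$ is a value function and (3.1) holds. The feedback maximizes (C.2), so $\mathcal G^s(s,\cdot)\le0$. Hence $\mathcal G^t\le\int_t^s|\partial_\tau\mathcal G^\tau|\,d\tau$ at time $s$. By Lemma 3.2,

$$|\partial_\tau\mathcal G^\tau|\le|U_\tau(\tau,s,c')|+C\varpi\,(1+|\hat\pi'|^2+\hat\chi').$$

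The right side has bounded expectation along an admissible strategy. Thus (C.1) is at most $C\epsilon^2$.

Conversely, suppose the feedback is a policy. Use a constant $(\pi',c')$ until $\xi_s$ leaves the unit ball around $\xi$, and the feedback afterwards. This strategy is admissible. Dividing (C.1) by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\mathcal G^t(t,\xi;\pi',c')\le0$. The feedback therefore maximizes (C.2) for $t<T$, and by continuity also at $T$.

If $N\ge1$, strict monotonicity of $U$ forces $v_x>0$, and then $c=\mathbf c(t,\log v_x)$. If $N=0$, positivity follows from (3.4) and (P1). Maximization in $\pi'$ forces $v_{xx}\le0$. By (2.2), $\theta v_x+\Sigma^\top v_{xy}\ne0$, so a maximum can exist only if $v_{xx}<0$. This gives (3.1). $\square$

### Appendix D: Proof of Lemma 4.2

For the feedback (4.1), the last bracket in (3.3) vanishes when $g=e^z$. Also $\varsigma^\top\nabla z=(-\theta,\Gamma^\top u_y)$. Therefore

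$$(\partial_t+\mathcal M)e^z+\chi_xe^z=(\partial_t+\mathcal L+\beta_x)e^z=e^z\big[u_t+\tfrac12\operatorname{tr}(aD^2z)+H\big].\tag{D.1}$$

Let $\tilde g(t,\cdot)=g^t(t,\cdot)$. From (3.4), (4.2) and $\omega(t,t,z)=1$,

$$(\partial_t+\mathcal M)\tilde g+\chi_xe^z=\partial_\tau g^\tau\big|_{\tau=t}.\tag{D.2}$$

(a) The functions $k^\tau$ and $e^{-z_T}\partial_\tau g^\tau$ are bounded solutions of the same linear problem (4.4), so they coincide. The right sides of (D.1) and (D.2) then both equal $\rho e^z$. Since $\tilde g(T)=e^{z_T}$, (P1) gives $\tilde g=e^z$.

Next, by (2.3) and (4.2),

$$(\partial_t+\mathcal M)(Kg^\tau\pm\partial_\tau g^\tau)=-(K\omega\pm\omega_\tau)e^z\chi_x\le0,$$

and the terminal values are nonnegative. Hence $|\partial_\tau g^\tau|\le Kg^\tau$. Taking $\tau=t$ gives $|\rho|\le K$. Gronwall's inequality in $\tau$ gives $g^\tau\le e^{KT}e^z$, and (4.5) follows.

(b) Put $z=\log v_x$ and $u=z-z_T$. Concavity gives $\chi_x=S_zz_x\ge0$, so $f^\tau_x\ge0$. By (2.3), $\varphi\ge e^{-KT}$. Comparison with $e^{-KT-C(T-t)}$ in the equation for $e^{-z_T}g^\tau$ shows that this function is bounded away from zero.

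By Lemma 3.2, $u=\log(e^{-z_T}\tilde g)$ therefore belongs to $\mathcal C^{2+\alpha}$, and $u_t$ is bounded and continuous. Moreover $R=|\vartheta|/|\hat\pi|$ is bounded away from zero. The function $k^\tau=e^{-z_T}\partial_\tau g^\tau$ solves (4.4), and (D.1)–(D.2) give (4.3). $\square$

### Appendix E: Proof of Lemma 4.3

Work on $[(t_1-\delta)^+,t_1]$. If $f(t_1)=0$, then $\|f\|_\alpha\le\delta\|f_t\|_\alpha$, and interpolation gives

$$\|f\|_{1+\alpha}\le C\sqrt\delta\,\big(\|f\|_{2+\alpha}+\|f_t\|_\alpha\big).\tag{E.1}$$

Let $\mathcal B$ be the complete metric space of pairs $(\bar u,\bar k)\in\mathcal C^{1+\alpha}\times\mathcal C^\alpha$ with

$$\|\bar u-u_1\|_{1+\alpha}\le\min(1,R_*/2),\qquad\|\bar k-k_1\|_\alpha\le1 .$$

On $\mathcal B$ we have $R\ge R_*/2$. After a smooth truncation outside this range, $a$ and $H$ have two bounded derivatives in $(\xi,u,\nabla u)$. They therefore define bounded Lipschitz maps from $\mathcal B$ to $\mathcal C^\alpha$, and so does $\rho$.

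Given $(\bar u,\bar k)$, evaluate $a,H,\rho$ at this pair and solve the linear equation (4.3) with $u(t_1)=u_1$. By (P2), $\|u\|_{2+\alpha}+\|u_t\|_\alpha\le C$. By (E.1), $u$ satisfies the first constraint of $\mathcal B$ when $\delta$ is small.

Now solve (4.4) with this $u$ and with $k(t_1)=k_1$. Its coefficients and source are affine in $D^2u$, with factors that have two bounded derivatives in $(\xi,u,\nabla u)$. As elements of $\mathcal C^\alpha$, they are bounded Lipschitz functions of $u\in\mathcal C^{2+\alpha}$ on the range just obtained. Hence $\|k\|_{2+\alpha}+\|k_t\|_\alpha\le C$, and $(u,k)\in\mathcal B$ for small $\delta$.

For two inputs, subtract the equations for $u$ and then those for $k$. By (P2), the differences of the outputs in $\mathcal C^{2+\alpha}$, and of their time derivatives in $\mathcal C^\alpha$, are at most $C$ times the distance between the inputs. By (E.1), the map has Lipschitz constant $C\sqrt\delta$ on $\mathcal B$. For small $\delta$ it has a unique fixed point, which is a solution.

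Any solution with the given values at $t_1$ belongs to $\mathcal B$ on a sufficiently short interval, again by (E.1). This proves local uniqueness. $\square$

### Appendix F: Proof of Lemma 4.4

Here $C$ depends only on the data. It never depends on the parameter $A\ge1$, which is chosen separately in each of Steps 2–4. Put

$$\mathcal H(t,\xi,u,\nabla u)=H+\tfrac12|\hat\pi|^2z_T'' .$$

Then (4.3) and (4.5) read

$$u_t+\tfrac12\operatorname{tr}(aD^2u)+\mathcal H=\rho,\qquad|\rho|\le K.\tag{F.1}$$

**Step 1: the bound on $u$.** Apply the mean value theorem first in $\nabla u$ and then in $u$. This gives

$$\mathcal H=\mathcal H(t,\xi,0,0)+A^i\partial_iu+A^0u,\qquad A^0=R_T\int_0^1\mathcal S_u(t,w,su)\,ds\le0 .$$

The coefficients are bounded for the given solution. By (P1),

$$|u|\le(T-t)\big(K+\sup|\mathcal H(\cdot,0,0)|\big)\le M .$$

**Suprema and barriers.** In Steps 2–4 we consider a bounded function of $(t,\xi_1,\xi_2)$ that is nonpositive at $t=T$ and on the lateral boundary of its domain. We assume that its supremum is positive and argue as if it were attained.

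To justify this, subtract $\varepsilon\sqrt{1+|\xi_1|^2}$. For small $\varepsilon$ the maximum is attained with $t<T$, away from the lateral boundary, and with $|\xi_1-\xi_2|$ bounded away from zero. For the given solution, $\nabla u$, $D^2u$ and $1/R$ are bounded. The penalty therefore changes the relations below only by $O(\varepsilon)$. Each contradiction has a fixed positive margin, so it persists for small $\varepsilon$.

Let $M_1=K+2M$ and

$$\phi(r)=A^{-1}\log\big(1+AM_1e^{AM_1}r\big),\qquad0\le r\le r_0,$$

where $r_0$ is defined by $\phi(r_0)=M_1$. Then

$$\phi''=-A\phi'^2,\qquad\phi'\ge M_1,\qquad r\phi'\le1/A,\qquad r_0\le1.\tag{F.2}$$

In Steps 2 and 3 we take $\xi_i=(w_i,y)$ with $r=w_2-w_1\ge0$, and put $\Delta=z(t,\xi_1)-z(t,\xi_2)$. Subscripts $1$ and $2$ denote values at the two points. Step 1 gives

$$r/K-2M\le\Delta\le Kr+2M,\tag{F.3}$$

and at $t=T$ the same holds without the terms $2M$.

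**Step 2: the upper bound on $R$.** By (F.2) and (F.3), $\Delta-\phi(r)\le0$ when $r=0$, $r=r_0$ or $t=T$. Suppose it has a positive maximum. There we have

$$\Delta_t\le0,\qquad R_1=R_2=\phi'\triangleq R,\qquad(u_y)_1=(u_y)_2 .$$

Thus $\vartheta$, $a$ and $H_0$ are the same at the two points.

Moving both points by the same vector shows that $D^2z_1\le D^2z_2$. Moving $w_1$ and $w_2$ in opposite directions gives $(z_{ww})_1-(z_{ww})_2\le4\phi''$. By (3.2), the matrix $a$ remains nonnegative when $\delta_0|\vartheta|^2/R^2$ is subtracted from its $ww$ entry. Consequently

$$\tfrac12\operatorname{tr}\big(a(D^2z_1-D^2z_2)\big)\le2\delta_0\frac{|\vartheta|^2}{R^2}\phi''=-2\delta_0A|\vartheta|^2.\tag{F.4}$$

Since $\Delta>\phi(r)\ge Kr\ge z_T(w_1)-z_T(w_2)$, we have $u_1>u_2$. As $\mathcal S_u\le0$, this gives $\mathcal S_1-\mathcal S_2\le Cr$. Using $R\ge1$, $Rr\le1$ and $|\kappa|\le1$, we obtain

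$$H_1-H_2\le CRr+|\vartheta|^2/R+C\le C+|\vartheta|^2 .$$

Subtracting (4.3) at the two points now gives $2\delta_0A|\vartheta|^2\le C+|\vartheta|^2$. Since $|\vartheta|\ge1/K$, this is false for large $A$, however large $u_y$ may be. Hence $\Delta\le\phi(r)$. Letting $r\downarrow0$ gives $R\le\phi'(0)\triangleq\overline R$.

**Step 3: the lower bound on $R$.** Let $r_1=K(2M+1)$ and

$$\psi(r)=\frac{e^{Ar}-1}{Ar_1e^{Ar_1}},\qquad0\le r\le r_1 .$$

Then $\psi''=A\psi'$, $0<\psi'\le1/r_1\le1/K$ and $\psi(r_1)\le1$. By (F.3), $\psi(r)-\Delta\le0$ when $r=0$, $r=r_1$ or $t=T$.

At a positive maximum, $\Delta_t\ge0$ and $R_1=R_2=\psi'\triangleq R\le1$. Again $\vartheta$, $a$ and $H_0$ agree at the two points. The argument for (F.4), with the signs reversed, gives

$$\tfrac12\operatorname{tr}\big(a(D^2z_1-D^2z_2)\big)\ge2\delta_0\frac{|\vartheta|^2}{R^2}\psi''=2\delta_0A\frac{|\vartheta|^2}{R}.$$

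Also $|H_1-H_2|\le C+|\vartheta|^2/R$. Subtracting the equations yields

$$2\delta_0A\,|\vartheta|^2/R\le C+|\vartheta|^2/R .$$

Since $|\vartheta|^2/R\ge K^{-2}$, this is false for large $A$. Hence $\Delta\ge\psi(r)$ and $R\ge\psi'(0)\triangleq\underline R$.

**Step 4: the bound on $u_y$.** Let $\xi_1$ and $\xi_2$ now vary freely, with $r=|\xi_1-\xi_2|\le r_0$ and $\mathbf n=(\xi_1-\xi_2)/r$. The function $u_1-u_2-\phi(r)$ is nonpositive when $r=0$, $r=r_0$ or $t=T$. At a positive maximum, $\nabla u_1=\nabla u_2=\phi'\mathbf n$ and $\partial_t(u_1-u_2)\le0$. For all vectors $\mathbf e_1,\mathbf e_2$, with $\mathbf e=\mathbf e_1-\mathbf e_2$, we also have

$$\langle D^2u_1\mathbf e_1,\mathbf e_1\rangle-\langle D^2u_2\mathbf e_2,\mathbf e_2\rangle\le\phi''(\mathbf e\cdot\mathbf n)^2+\frac{\phi'}{r}\,|\mathbf e-(\mathbf e\cdot\mathbf n)\mathbf n|^2.\tag{F.5}$$

By Step 2, (2.2) and (3.2), $a_1\ge\delta_1\mathrm{Id}$, where $\delta_1>0$ depends only on the data. Moreover $|R_1-R_2|=|R_T(w_1)-R_T(w_2)|\le Cr$. By Step 3, the matrix $\mathcal D=\varsigma_1-\varsigma_2$ therefore has Frobenius norm

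$$|\mathcal D|\le Cr\phi'\le C/A .$$

Take $A$ so large that $|\mathcal D|\le\sqrt{\delta_1}$.

Let $\mathbf h_1$ be the unit vector in the direction of $\varsigma_1^\top a_1^{-1}\mathbf n$. Then $\varsigma_1\mathbf h_1=\mu_1\mathbf n$, where $\mu_1=\langle a_1^{-1}\mathbf n,\mathbf n\rangle^{-1/2}\ge\sqrt{\delta_1}$. Complete $\mathbf h_1$ to an orthonormal basis $(\mathbf h_j)$ of $\mathbb R^{n+d}$.

Apply (F.5) to $(\varsigma_1\mathbf h_1,-\varsigma_2\mathbf h_1)$. For this pair $\mathbf e=2\mu_1\mathbf n-\mathcal D\mathbf h_1$, so $\mathbf e\cdot\mathbf n\ge\sqrt{\delta_1}$. Apply it also to $(\varsigma_1\mathbf h_j,\varsigma_2\mathbf h_j)$ for $j\ge2$, for which $\mathbf e=\mathcal D\mathbf h_j$. Summing, and using $\phi''<0$ and (F.2), we get

$$\operatorname{tr}(a_1D^2u_1)-\operatorname{tr}(a_2D^2u_2)\le\delta_1\phi''+\frac{\phi'}{r}|\mathcal D|^2\le(C-\delta_1A)\phi'^2 .$$

Steps 1–3 give $|\mathcal H_i|+|\rho_i|\le C\phi'^2$. Subtracting (F.1) at the two points gives a contradiction for large $A$. Hence $|\nabla u|\le\phi'(0)\triangleq L$. $\square$

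### Appendix G: Proof of Lemma 4.5

Put $\delta=(T-t_*)/2$. The norms are finite on $[t_*+\delta,T]$. By Lemma 4.4, equation (F.1) is uniformly parabolic and $\rho-\mathcal H$ is bounded. Truncate $R$ and $u_y$ smoothly outside their ranges, so that $a$ satisfies the hypotheses of (P3). Applying (P3) on cylinders of length $\delta$ gives a Hölder bound for $\nabla u(t,\cdot)$ that is uniform in $t>t_*$.

The operator $\mathcal M$ can be written as

$$\mathcal Mg=\mathcal Ag+(\partial_w+\kappa)\Big[(\hat\beta-\hat\chi+\hat\pi\cdot\theta)g+\tfrac12|\hat\pi|^2g_w+\Sigma\hat\pi\cdot g_y\Big].$$

The coefficients of $\mathcal A$ are tame and $z_T'$ is bounded. Thus (4.4) has the form required in (P4), and the symmetric part of its leading matrix is $a/2$. Its coefficients and source are bounded by Lemma 4.4, and $k^\tau$ is bounded by (4.5). So $k^\tau(t,\cdot)$ has a Hölder bound that is uniform in $\tau$ and in $t>t_*$.

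Let $\alpha_0\le\alpha$ be a common exponent for these two bounds. Then $a$, $\mathcal H$ and $\rho$ are bounded in $\mathcal C^{\alpha_0}$. Applying (P2) first to (F.1) and then to (4.4) bounds $u$ and $k$ in $\mathcal C^{2+\alpha_0}$. In particular $\nabla u$ and $k$ are uniformly Lipschitz in $\xi$. Repeating the two applications of (P2) with exponent $\alpha$ completes the proof. $\square$

## References

[1] D. G. Aronson and J. Serrin, Local behavior of solutions of quasilinear parabolic equations, *Arch. Rational Mech. Anal.* 25 (1967), 81–122.

[2] T. Björk, M. Khapko and A. Murgoci, On time-inconsistent stochastic control in continuous time, *Finance Stoch.* 21 (2017), 331–360.

[3] A. Chen, A. Pelsser and M. Vellekoop, Modeling non-monotone risk aversion using SAHARA utility functions, *J. Econom. Theory* 146 (2011), 2075–2092.

[4] I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, preprint, 2006.

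[5] I. Ekeland, O. Mbodji and T. A. Pirvu, Time consistent portfolio management, *SIAM J. Financial Math.* 3 (2012), 1–32. Statement numbers refer to arXiv:1008.3407.

[6] I. Ekeland and T. A. Pirvu, Investment and consumption without commitment, *Math. Financ. Econ.* 2 (2008), 57–86.

[7] Y. Hamaguchi, Time-inconsistent consumption-investment problems in incomplete markets under general discount functions, arXiv:1912.01281.

[8] H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, *J. Differential Equations* 83 (1990), 26–78.

[9] S. N. Kruzhkov, Nonlinear parabolic equations with two independent variables, *Trudy Moskov. Mat. Obshch.* 16 (1967), 329–346.

[10] N. V. Krylov and E. Priola, Elliptic and parabolic second-order PDEs with growing coefficients, *Comm. Partial Differential Equations* 35 (2010), 1–22.

[11] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

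[12] Q. Lei and C. S. Pun, Nonlocal fully nonlinear parabolic differential equations arising in time-inconsistent problems, *J. Differential Equations* 358 (2023), 339–385.

[13] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[14] T. Lindvall and L. C. G. Rogers, Coupling of multidimensional diffusions by reflection, *Ann. Probab.* 14 (1986), 860–872.

[15] L. Lorenzi, Optimal Schauder estimates for parabolic problems with data measurable with respect to time, *SIAM J. Math. Anal.* 32 (2000), 588–615.

[16] Q. Lü, B. Ma and H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.

[17] Q. Lü, B. Ma and H. Wang, Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations, arXiv:2612.35173.

[18] O. Mbodji, Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.

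[19] O. Mbodji and T. A. Pirvu, Portfolio time consistency and utility weighted discount rates, arXiv:2402.05113.

[20] R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, *J. Econom. Theory* 3 (1971), 373–413.

[21] S. Nadtochiy and T. Zariphopoulou, An approximation scheme for solution to the optimal investment problem in incomplete markets, *SIAM J. Financial Math.* 4 (2013), 494–538.

[22] S. F. Richard, Optimal consumption, portfolio and life insurance rules for an uncertain lived individual in a continuous time model, *J. Financial Econ.* 2 (1975), 187–203.

[23] R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, *Rev. Econom. Stud.* 23 (1955), 165–180.

[24] J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, *Math. Control Relat. Fields* 2 (2012), 271–329.
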